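# Brute Force Is Not Optimal for Junta Testing or Feature Selection under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beretta, Harms and Koch proved that brute-force search is sample-optimal for distribution-free $k$-junta testing and $k$-feature selection. Under the uniform distribution, their bounds match only when the distance parameter $\varepsilon$ is constant. We settle the uniform case for the whole range of $\varepsilon$, and show that the optimality of brute force does not extend to it. With $s=\max\{1,\lceil\log_2(\varepsilon2^k)\rceil\}$, the optimal sample size for feature selection is
$$\Theta\left(2^{k-s}\left(\sqrt{2^s\log\binom ns}+\log\binom ns\right)\right),$$
and for testing one adds $\Theta(1/\varepsilon)$. In particular, finding all relevant variables takes $\Theta(2^k\log n)$ examples. We also determine the sample size of brute force for both problems up to constant factors. It can exceed the optimum by a factor $\widetilde\Omega(\sqrt k)$ for feature selection and by a factor $\Theta(k)$ for testing. The second gap applies to every tester with one-sided error.

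## 1 Introduction

A variable can matter and yet matter very rarely. Suppose that a machine has $n$ switches, and that $f(x)=1$ if it breaks down under the setting $x\in\{0,1\}^n$. We have a log of runs with random settings, and we suspect that only $k$ switches are involved. Breakdowns may be rare, so it is not enough to explain 99% of the log. We want to know how long the log must be when the permitted error is tiny, or zero.

Formally, an algorithm receives independent examples $(x,f(x))$, where $f\colon\{0,1\}^n\to\{0,1\}$ and $x$ is uniformly random. For $T\subseteq[n]$, let $d(T)$ be the least value of $\Pr_x[f(x)\ne g(x)]$ over functions $g$ that depend only on the variables in $T$. A *$k$-junta* is a function that depends on at most $k$ variables, and a *$k$-set* is a subset of $[n]$ of size $k$. We study two tasks, each with success probability $3/4$:

1. **Testing $k$-juntas:** accept if $f$ is a $k$-junta, and reject if $d(T)>\varepsilon$ for every $k$-set $T$. In the second case $f$ is called *$\varepsilon$-far*.
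2. **$k$-feature selection:** given that $f$ is a $k$-junta, output a $k$-set $T$ with $d(T)\le\varepsilon$.

When $\varepsilon<2^{-k}$, a feature selector must include every relevant variable. We call this case *exact recovery*.

Two examples *conflict* on $T$ if they agree on the variables in $T$ and have different labels. A set *survives* a sample if no two examples conflict on it.

> **The obvious algorithm.** Draw a sample and try every $k$-set. If some set survives, accept, or output an arbitrary survivor. Otherwise reject.

Beretta, Harms and Koch [BHK26] proved that this algorithm is optimal for both tasks when the distribution of $x$ is arbitrary and unknown. For constant $\varepsilon$, they proved that it is also optimal under the uniform distribution. We show how far that statement extends.

**Theorem 1.1 (Informal).** *Under the uniform distribution, testing and feature selection have the same sample complexity, apart from an additive $1/\varepsilon$. The obvious algorithm is optimal for both when $\varepsilon\ge2^{-0.99k}$. Over the full range of $\varepsilon$, it is optimal for neither.*

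### 1.1 A World with Interesting Algorithms

For feature selection under the uniform distribution, [BHK26] give a lower bound of order $\sqrt{2^k\log\binom nk}+\log\binom nk$, and an upper bound that is larger by a factor $\min\{1/\varepsilon,2^k\}$. Their tester uses a further $2^{k/2}/\varepsilon$ examples.

Part of this gap is easy to close. A union bound over all $k$-sets, using Lemma 2.1 below, gives
$$O\left(\sqrt{\frac{2^k}{\varepsilon}\log\binom nk}+\frac1\varepsilon\log\binom nk\right).\tag{1}$$
The harder question is whether an algorithm must pay for all $\binom nk$ sets. The authors of [BHK26] consider the possibility that correlations between the sets could be exploited, and they exclude it in the distribution-free model. Under the uniform distribution it does occur. Our algorithm pays only for $\binom ns$ sets, where $s\approx k-\log_2(1/\varepsilon)$, and the obvious algorithm provably cannot match it. Here are two examples.

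| Task | Upper bound of [BHK26] | Obvious algorithm | Optimum |
|---|---|---|---|
| Exact recovery, $n=3k$ | $O(2^{3k/2}\sqrt k)$ | $\Theta(2^k\sqrt k)$ | $\Theta(2^k\log k)$ |
| Testing, $n=2^k$, $\varepsilon=1/(k2^k)$ | $O(2^{3k/2}k)$ | $\Theta(2^kk^2)$ | $\Theta(2^kk)$ |

### 1.2 The Big Picture: One-Sided Error, Two-Sided Error, and Learning

A tester with one-sided error can reject only when no set survives. Its optimal sample size is therefore that of the obvious algorithm, and [BHK26] ask when two-sided error does better.

In the distribution-free model, two-sided error saves a logarithmic factor for functions of bounded support [GR16, FH25]. It saves nothing for juntas [BHK26] or halfspaces [CFHPS26]. Under a fixed distribution it can save much more, as it does for Gaussian halfspaces [BBBY12].

For juntas under the uniform distribution, we determine the saving for every $\varepsilon$. It is never more than $O(k)$. The second row of the table attains this bound, and there the saving is logarithmic in the sample size, as it is for bounded support.

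Our bounds also give the sample complexity of learning juntas under the uniform distribution (Appendix A). For instance, exact learning takes $\Theta(2^k(k+\log n))$ examples. So when $\log n=o(k)$, the relevant variables can be found well before the function can.

### 1.3 Comparison to Other Work

Before [BHK26], the best bounds for sample-based junta testing were the lower bound of [AHW16] and the upper bound of [BFH21].

Exact recovery has been studied for Boolean networks, where [AMK99] give an upper bound of $O(4^kk\log n)$. The bound $O(2^k\log\binom nk)$, which follows from (1), should be regarded as folklore. Work on sparse support recovery [Mal13, AAS17, SC17] gives thresholds in terms of mutual information, by grouping wrong sets according to their overlap with the true set. For fixed $k$ and $n\to\infty$, those thresholds already point to $2^k\log n$. Our bounds hold uniformly in $n$, $k$ and $\varepsilon$ for a completely unknown function, and the separations appear only as $k$ grows.

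We borrow several ideas. The two-sided lower bound follows the plan of [BHK26], with a subcube in place of their biased bit, and Lemma 3.2 is a version of their main lemma. Subadditivity of influence is a standard tool from [FKRSS04]. Describing a candidate by a few examples is the idea behind sample compression [LW86]. The one-point case of Lemma 3.5 is closely related to the classical problem of $k$-independent families [KS73].

### 1.4 Proof Overview

For $1\le x\le k$, let $\Lambda(x)=x\ln(en/x)$. If $k<n/2$, then $\Lambda(j)=\Theta(\log\binom nj)$ for integers $j\le k$. Define
$$K=2^k,\qquad L=\Lambda(k),\qquad s=\max\{1,\lceil\log_2(\varepsilon K)\rceil\},\qquad F=2^{k-s}\left(\sqrt{2^s\Lambda(s)}+\Lambda(s)\right).$$
Changing $\varepsilon$ by a constant factor changes $F$ by at most a constant factor. Our formal result is as follows.

**Theorem 1.2.** *Let $n$ be sufficiently large, $1\le k<n/2$, and $2^{-n}\le\varepsilon\le1/128$. Under the uniform distribution, the following hold with absolute implied constants.*

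1. *Feature selection has sample complexity $\Theta(F)$.*
2. *Testing has sample complexity $\Theta(F+1/\varepsilon)$.*
3. *As a feature selector, the obvious algorithm has sample complexity $\Theta\big(F+K\sqrt{L/2^s}\big)$. The lower bound holds even if it outputs a uniformly random survivor.*
4. *The obvious tester, and hence testing with one-sided error, has sample complexity*
$$\Theta\left(F+\frac1\varepsilon+\sqrt{\frac{KL}\varepsilon}+L\min\left\{K,\frac1{k\varepsilon}\right\}\right).\tag{2}$$

We do not address running time or the case $k\ge n/2$.

The inequality $L\le(k/s)\Lambda(s)$, applied separately when $\varepsilon K\ge1$ and when $\varepsilon K<1$, gives
$$\sqrt{KL/\varepsilon}\le\sqrt{2k/s}\,(F+1/\varepsilon).\tag{3}$$
The last term of (2) is at most $2F$ if $s>1$, and at most $2kF$ if $s=1$. So the obvious algorithm is within a factor $O(k/s)$ of optimal. Together with the table, this gives Theorem 1.1.

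#### 1.4.1 Upper Bounds

Suppose $f$ depends only on the $k$-set $S$. Call two examples *twins* if they agree on $S$. A pair of twins disagrees on about half of the other variables, so $O(\log n)$ pairs identify $S$. But only one pair of examples in $2^k$ is a pair of twins, so guessing a pair costs $k$ bits. This is no better than guessing $S$.

Now suppose we know a set $T$ with $d(T)\approx2^{j-k}$. The errors of the best function on $T$ lie in about $2^j$ rows of the truth table of $f$. Among examples involved in conflicts, twins are therefore common, and guessing a pair costs only $O(j)$ bits. This produces a short list of candidates. Running the obvious algorithm on that list halves $d(T)$, and we repeat.

To analyze the obvious algorithm itself, we reduce to a sparse function and classify the sets $T$ by how strongly they concentrate its 1-inputs. Few sets concentrate them strongly, and the others are very unlikely to survive.

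#### 1.4.2 Lower Bounds

For general algorithms, we spend about $k-s$ variables on defining a subcube and hide a hard junta inside it.

For the obvious algorithm, we take a sparse function, so that the sample has few positive examples. A second-moment argument shows that some unrelated $k$-set separates them from all the negative examples by accident. If there are very few positive examples, many variables are constant on all of them. They can then be treated as a single point, which produces the last term of (2).

## 2 Upper Bounds

### 2.1 Cells and Conflicts

Write $\mu$ for the uniform measure. A *$T$-cell* is a subcube obtained by fixing the variables in $T$. Let $g_T$ take the majority value of $f$ on each $T$-cell, with ties resolved to 0. Then $d(T)=\mu(f\ne g_T)$. Put $D(T)=Kd(T)$.

The distance between $k$-sets $T$ and $T'$ is $|T\setminus T'|$. We extend $\Lambda$ by setting $\Lambda(x)=L$ for $x>k$. We use four elementary facts.

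- **(F1)** $\Lambda(x)$ is nondecreasing, $\Lambda(x)/x$ is nonincreasing, and $\Lambda(x)\ge x$ for $x\le k$. The number of $k$-sets is at most $e^L$, and a ball of radius $u$ contains at most $e^{2\Lambda(u)}$ of them.
- **(F2)** Distinct $t$-juntas differ on measure at least $2^{-t}$, because their sum is a nonzero polynomial of degree at most $t$ over $\mathbb F_2$.
- **(F3)** Let $I(T)$ be the probability that $f(x)$ changes when the variables outside $T$ are resampled. Then $d(T)\le I(T)\le2d(T)$, since a cell with minority fraction $q$ contributes $2q(1-q)$. Resampling in two steps gives $I(T\cap T')\le I(T)+I(T')$.
- **(F4)** If $f$ depends only on the $k$-set $S$, then $g_T=g_{S\cap T}$. Hence $\{f\ne g_T\}$ is a union of $S$-cells, and their number is $D(T)$.

A sample of *density* $\lambda$ consists of $\mathrm{Poi}(\lambda K)$ examples. Disjoint subsets of the cube then receive independent samples. To obtain a fixed sample size, we stop when the number of examples exceeds 100 times its expectation. This adds at most $0.01$ to the error probability.

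Let $\psi(y)=y+\sqrt y$, so that $F=K\psi(\Lambda(s)/2^s)$. If $\lambda=\psi(y)$, then $\lambda\min\{1,\lambda\}\ge y$.

We sometimes split a sample of density $\lambda$ into $b=\lceil\lambda\rceil$ independent *batches* of density $\lambda_0=\lambda/b\le1$. Let $\pi=\Pr[\mathrm{Poi}(\lambda_0)\ge2]$. Since $\pi\ge\lambda_0^2/6$ and $\lambda_0\ge\min\{1,\lambda\}/2$,
$$b\pi\ge\lambda\min\{1,\lambda\}/12.\tag{4}$$

**Lemma 2.1.** *For any $f$, a $k$-set $T$ survives a sample of density $\lambda$ with probability at most $\exp(-D(T)\lambda\min\{1,\lambda\}/8)$.*

*Proof.* In a given $T$-cell, let $\alpha\le\beta$ be the expected numbers of examples with the two labels, so that $\beta\ge\lambda/2$. The probability of no conflict in the cell is $1-(1-e^{-\alpha})(1-e^{-\beta})$.

If $\alpha\le2$, this is at most $\exp(-\alpha\min\{1,\beta\}/4)$. If $\alpha>2$, it is at most $2e^{-\alpha}\le e^{-\alpha/2}$. In both cases it is at most $\exp(-\alpha\min\{1,\lambda\}/8)$. The cells are independent, and the values $\alpha$ sum to $\lambda D(T)$. ∎

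The next lemma reduces testing to feature selection. Unlike the obvious tester, the procedure tolerates some conflicts.

**Lemma 2.2.** *Given a $k$-set $T$, one can distinguish $d(T)\le\varepsilon/8$ from $d(T)>\varepsilon$ with probability $0.98$, using $O(\sqrt{K/\varepsilon}+1/\varepsilon)$ examples.*

*Proof.* Take a sample of density $\psi(C/(\varepsilon K))$ and split it into batches. For each batch, and each $T$-cell containing at least two of its examples, compare the first two labels.

The number $X$ of disagreements is a sum of independent Bernoulli variables, with mean $bK\pi I(T)$. Put $\tau=bK\pi\varepsilon$, which is at least $C/12$ by (4). By (F3), the mean of $X$ is at most $\tau/4$ in the first case and at least $\tau$ in the second. For a large constant $C$, Chebyshev's inequality shows that comparing $X$ with $\tau/2$ succeeds with probability $0.99$. ∎

### 2.2 An Optimal Algorithm

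The main step turns an approximate solution into a short list that contains an exact one.

**Lemma 2.3.** *There is a procedure that takes $j\in[k]$ and a $k$-set $T$, draws a sample of density $O(\psi(\Lambda(j)/2^j))$, and always outputs a list of at most $e^{O(\Lambda(j))}$ $k$-sets. If $f$ depends only on the $k$-set $S$ and $2^{j-1}\le D(T)<2^j$, then the list contains $S$ with probability at least $1-2^{-j}/200$.*

*Proof.* For a large constant $C_1$, set
$$u=2j+20,\qquad r=\lceil2\log_2(en/j)\rceil,\qquad\lambda=\psi(C_1\Lambda(j)/2^j).$$
Draw a sample of density $\lambda$, split into $b$ batches of density $\lambda_0$. Note that $b=O(r)$ and $2^{-j}\le\lambda_0\le1$.

First, list all $k$-sets within distance $u$ of $T$. Then, if $u\le k$, do the following for each $A\subseteq T$ of size $k-u$.

1. *Mark* each example that conflicts on $A$ with an example in its own batch. Let $P_A$ be the set of unordered pairs of marked examples from the same batch.
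2. If $|P_A|>b2^{7u}$, skip this $A$.
3. For every choice of $r$ pairs from $P_A$, let $U$ be the set of variables on which each chosen pair agrees. If $|U|\le k+u$, add all $k$-subsets of $U$ to the list.

**Size of the list.** The ball has at most $e^{2\Lambda(u)}$ members. There are at most $e^{\Lambda(u)}$ choices of $A$, and each $U$ contributes at most $e^{\Lambda(u)}$ sets. The number of ways to choose $r$ pairs is at most $(eb2^{7u}/r)^r=e^{O(jr)}$. Both $\Lambda(u)$ and $jr$ are $O(\Lambda(j))$, so the size bound holds.

**The list contains $S$.** We may assume $|S\setminus T|>u$. Fix $A$ of size $k-u$ with $S\cap T\subseteq A\subseteq T$. By (F4), $g_A=g_T$, and $R=\{f\ne g_A\}$ is a union of $D(T)$ cells of $S$. The expected number of examples from one batch in one $A$-cell is $\nu=\lambda_02^u$, and $2^{j+20}\le\nu\le2^u$. We bound four failure probabilities.

*(i) The set $A$ is not skipped.* Fix a batch. For an $A$-cell $Q$, let $N_Q$, $M_Q$ and $W_Q$ count the examples in $Q$, the examples in $Q\cap R$, and the marked examples in $Q$. Every conflict involves a point of $R$, so $W_Q\le W_Q^2\le M_QN_Q^2$. For Poisson variables,
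$$\mathbb E[M_QN_Q^2]=\mathbb E[M_Q]\,\mathbb E[(N_Q+1)^2]\le5\nu^2\,\mathbb E[M_Q].$$
Also $\sum_Q\mathbb E[M_Q]=\lambda_0D(T)\le2^j$. Hence $\sum_Q\mathbb E[W_Q]$ and $\sum_Q\mathbb E[W_Q^2]$ are both at most $2^{3u}$.

By independence of the cells, $\mathbb E[(\sum_QW_Q)^2]\le2\cdot2^{6u}$, so $\mathbb E|P_A|\le b2^{6u}$. By Markov's inequality, $A$ is skipped with probability at most $2^{-u}$.

*(ii) There are many twins.* For each batch, and each $S$-cell in $R$ containing at least two of its examples, call the first two a *twin pair*. The number of twin pairs is binomial. By (4), its mean is $b\pi D(T)\ge C_1\Lambda(j)/24$.

We have $r\le4\Lambda(j)$ and $u\le22\Lambda(j)$. So for large $C_1$, the Chernoff bound gives at least $2r$ twin pairs, except with probability $2^{-u}$.

Condition on the number of examples from each batch in each $S$-cell of $R$, assuming this event. Select the first $2r$ twin pairs in a fixed order. The selected examples are independent and uniform in their $S$-cells. They are also independent of all examples outside $R$.

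*(iii) At least $r$ selected pairs lie in $P_A$.* A selected example is marked if its batch contains a point outside $R$ in the same $A$-cell. At least half of every $A$-cell lies outside $R$. So the example is unmarked with probability at most $e^{-\nu/2}\le2/\nu\le2^{-j-19}$. By Markov's inequality, more than $r$ selected pairs are missing from $P_A$ with probability at most $2^{-j-17}$.

*(iv) Any $r$ selected pairs nearly determine $S$.* Each selected pair agrees on each variable outside $S$ with probability $1/2$, independently. The probability that some $r$ selected pairs all agree on some $u$ variables outside $S$ is at most
$$\binom{2r}r\binom nu2^{-ur}\le4^r\,2^{ur/2}\,2^{-ur}=2^{-r(j+8)}\le2^{-j-8}.$$

The four failure probabilities sum to less than $2^{-j}/200$. If none of the failures occurs, Step 3 tries $r$ selected twin pairs. For that choice, $S\subseteq U$ and $|U|<k+u$. So $S$ is listed. ∎

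> **The selector.** Start with any $k$-set $T$. For $j=k,k-1,\dots,s$:
> 1. Apply Lemma 2.3 to $j$ and $T$, using a fresh sample.
> 2. Draw another fresh sample, of density $\psi(C_2\Lambda(j)/2^j)$. If some listed set survives it, replace $T$ by such a set.
>
> Output $T$.

*Proof of the upper bounds in Theorem 1.2, parts 1 and 2.* Let $f$ depend only on the $k$-set $S$. We show that $D(T)<2^{j-1}$ after round $j$. Initially $D(T)\le K/2<2^k$, so we may assume $D(T)<2^j$ at the start of round $j$.

For a large constant $C_2$, Lemma 2.1 and a union bound show that every listed survivor $T'$ has $D(T')<2^{j-1}$, except with probability $2^{-j}/200$. So any replacement is good enough. A replacement is needed only if $D(T)\ge2^{j-1}$. In that case $S$ is listed, except with probability $2^{-j}/200$, and $S$ always survives.

The failure probabilities of all rounds sum to at most $0.01$. At the end, $D(T)<2^{s-1}$. If $s>1$, this gives $d(T)<\varepsilon$. If $s=1$, it gives $d(T)=0$, because $D(T)$ is an integer by (F4).

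By (F1), $\Lambda(s+i)\le(i+1)\Lambda(s)$. The expected number of examples is therefore
$$O(K)\sum_{j=s}^k\psi\big(\Lambda(j)/2^j\big)\le O(F)\sum_{i\ge0}\sqrt{(i+1)2^{-i}}=O(F).$$

To test, run the selector with parameter $\varepsilon/8$ and apply Lemma 2.2 to its output. If $f$ is a $k$-junta, the output passes with probability more than $3/4$. If $f$ is $\varepsilon$-far, any output fails with probability $0.98$. Finally, $\sqrt{K/\varepsilon}$ is $O(F)$ when $\varepsilon K\ge1$, and is at most $1/\varepsilon$ otherwise. ∎

### 2.3 Upper Bound for the Obvious Algorithm

**Proposition 2.4.** *Let $f$ be any function and let $0<\varepsilon\le1/4$. Let $\lambda K$ be $C$ times the expression in (2), for a large constant $C$. With probability at least $0.99$, no $k$-set $T$ with $d(T)>\varepsilon$ survives a sample of density $\lambda$.*

This proves the upper bound in part 4 of Theorem 1.2. For part 3, (F4) lets us replace $\varepsilon$ by $\max\{\varepsilon,2^{-k-1}\}=\Theta(2^{s-k})$. The second and fourth terms of (2) are then $O(F)$.

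*Proof.* Implied constants in this proof do not depend on $C$. We have $\lambda^2\varepsilon K\ge C^2L$. So if $\lambda\le1$, Lemma 2.1 and a union bound suffice. Assume $\lambda>1$.

Fix an integer $i\ge0$. Put $D=2^i\varepsilon K$ and $\mathcal F=\{T:D<D(T)\le2D\}$. We will show that
$$\Pr[\text{some }T\in\mathcal F\text{ survives}]\le4e^{-\lambda D/24}.\tag{5}$$
Since $\lambda D\ge C2^i$, summing over $i$ then proves the proposition.

Assume $\mathcal F$ is nonempty, and let $j=\max\{1,\lceil\log_2D\rceil\}$, so that $s\le j\le k$. The sequence $\Lambda(j)/2^j$ is nonincreasing. Hence the first, third and fourth terms of (2) give, respectively,
$$\lambda2^j\ge C\Lambda(j),\qquad\lambda^2D\ge C^2L,\qquad\max\{\lambda,k\lambda D\}\ge CL.\tag{6}$$

Call a subfamily of $\mathcal F$ *small* if it is empty, or if $D\ge2^{-15}$ and it has $e^{O(\Lambda(j))}$ members. In the second case $D=\Omega(2^j)$. By Lemma 2.1 and (6), a small family contains a survivor with probability at most $e^{-\lambda D/16}$. We will discard two small families.

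**Claim 2.5.** *There is a function $g$ with $K\mu(f\ne g)\le8D$ such that every $T\in\mathcal F$, outside a small family, contains all relevant variables of $g$.*

*Proof of claim.* If $D<1/4$, the juntas $g_T$ for $T\in\mathcal F$ are within distance $4D/K<2^{-k}$ of each other. By (F2), they all equal one function $g$.

Otherwise, fix $T_0\in\mathcal F$. The sets within distance $j+4$ of $T_0$ form a small family. For any other $T\in\mathcal F$, the set $A=T\cap T_0$ has size at most $k-j-5$, and $D(A)\le8D$ by (F3). The resulting juntas $g_A$ are within distance $16D/K<2^{-(k-j-5)}$ of each other. By (F2), they all equal one function $g$. If there are no such $T$, take $g=g_{T_0}$. ∎

Discard this small family, and assume some sets remain. For these sets, replacing $f$ by $f\oplus g$ changes neither $d(T)$ nor the conflicts. So we may assume that $f$ is the indicator of a set $R$, where $\rho=K\mu(R)$ satisfies $D<\rho\le8D$. Let $q(T)$ be the largest fraction of a $T$-cell that lies in $R$.

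**Claim 2.6.** *For each integer $v\ge j$, at most $e^{O(\Lambda(v))}$ $k$-sets have $q(T)\ge2^{-v}$.*

*Proof of claim.* This is trivial for $v\ge k$. Otherwise, take a maximal collection of such sets with pairwise distances at least $3v+5$. For each one, choose a cell $Q$ with $K\mu(Q\cap R)\ge2^{-v}$. Any two chosen cells satisfy $K\mu(Q\cap Q')\le2^{-3v-5}$.

If there were $N=2^{2v+5}$ chosen cells, inclusion–exclusion would give
$$\rho\ge N2^{-v}-\tfrac12N^22^{-3v-5}=2^{v+4}>8D,$$
a contradiction. So fewer than $2^{2v+5}$ balls of radius $3v+5$ cover all the sets in question. Now apply (F1). ∎

Let $v_0=\max\{j,12\}$. The remaining sets with $q(T)\ge2^{-v_0}$ form a small family. Indeed, Claim 2.6 bounds their number, and if one exists, then either $j\ge12$ or $8D\ge\rho\ge q(T)\ge2^{-12}$. Discard these sets too.

Except with probability $e^{-\lambda D/8}$, the sample has at least $p=\lceil\lambda\rho/2\rceil$ positive examples. Condition on this event, which is the same for all $T$. The first $p$ positive examples are then independent and uniform in $R$, and they are independent of the negative examples.

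**Claim 2.7.** *If $v\ge12$ and $q(T)\le2^{-v}$, then $T$ survives with conditional probability at most $2e^{-X_v/12}$, where*
$$X_v=\min\big\{\lambda^2D,\ \max\{\lambda,v\lambda D\}\big\}.$$

*Proof of claim.* Let $z$ be the number of $T$-cells occupied by the $p$ positive examples. Each such cell receives at least $\lambda/2$ negative examples in expectation. So, given the positive examples, $T$ survives with probability at most $e^{-\lambda z/2}$. This is always at most $e^{-\lambda/2}$.

For a second bound, put $z_0=\min\{p/2,v\rho\}$ and reveal the positive examples in order. If $z\le z_0$, then at least $p/2$ of them land in an occupied cell while at most $z_0$ cells are occupied. Given the past, each does so with probability at most $z_02^{-v}/\rho\le v2^{-v}$. Therefore
$$\Pr[z\le z_0]\le2^p(v2^{-v})^{p/2}\le2^{-vp/4}\le e^{-v\lambda D/12}.$$
Also $\lambda z_0/2\ge\min\{\lambda^2D/8,\ v\lambda D/2\}$. So $T$ survives with probability at most $2\exp(-\min\{\lambda^2D,v\lambda D\}/12)$. The better of the two bounds gives the claim. ∎

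Since $\lambda>1$, we have $X_v\ge\lambda D$. We also have $X_v\ge C\Lambda(v)/2$. If $\lambda\ge CL$, this is immediate from (6). Otherwise, (6) gives
$$v\lambda D\ge CvL/k\qquad\text{and}\qquad\max\{\lambda,v\lambda D\}\ge\sqrt{v\lambda^2D}\ge C\sqrt{vk}.$$
These suffice because $\Lambda(v)\le vL/k+\sqrt{vk}$, which follows from $\ln y\le\sqrt y$.

Finally, assign each remaining $T$ to the largest integer $v\in[v_0,\max\{v_0,k\}]$ with $q(T)\le2^{-v}$. By Claim 2.6 and (F1), class $v$ has $e^{O(\Lambda(v))}$ members. The conditional probability that any of them survives is at most
$$\sum_v2\exp\big(O(\Lambda(v))-C\Lambda(v)/48-\lambda D/24\big)\le e^{-\lambda D/24}.$$
Adding the failure probabilities of the two small families and of the conditioning event proves (5). ∎

## 3 Lower Bounds for Testing and Feature Selection

### 3.1 An Overlap Lemma

Both of our second-moment arguments use the following estimate. For integers $t\ge1$ and $N\ge2t$, put $L_{N,t}=t\ln(eN/t)$ and
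$$w(\Delta)=\begin{cases}0&\text{if }\Delta=0,\\2^{-t/20}&\text{if }1\le\Delta<0.9t,\\1&\text{if }\Delta\ge0.9t.\end{cases}$$

**Lemma 3.1.** *There is an absolute constant $c_1>0$ such that, if $\Delta$ is the size of the intersection of two independent uniform $t$-subsets of $[N]$, then $\mathbb E\exp(c_1L_{N,t}w(\Delta))\le1.01$.*

*Proof.* By Jensen's inequality, it is enough to show that $\mathbb E\exp(L_{N,t}w(\Delta)/20)=O(1)$. Let $\theta=t/N\le1/2$. The event $\Delta=0$ contributes at most 1. Next,
$$\Pr[\Delta\ge0.9t]\le\binom t{\lceil0.9t\rceil}\theta^{0.9t}\le2^{t/2}\theta^{0.9t}\le\theta^{0.4t}\le e^{-0.16L_{N,t}},$$
so this event also contributes at most 1.

For the middle range, put $\beta=t2^{-t/20}/20\le1$. Then $\Pr[\Delta\ge1]\le\min\{1,t\theta\}\le(t\theta)^\beta$. So the contribution is at most $(t\theta)^\beta(e/\theta)^\beta=(et)^\beta$, which is bounded uniformly in $t$. ∎

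### 3.2 Lower Bound for All Algorithms

The next lemma is essentially the constant-$\varepsilon$ lower bound of [BHK26]. We give a short proof that covers the range we need.

**Lemma 3.2.** *There is an absolute constant $c_2>0$ with the following property. For $N\ge2t$, there is a random $t$-junta $h$ on $N$ variables such that, for all $m\le c_2(\sqrt{2^tL_{N,t}}+L_{N,t})$, a sample of $m$ examples of $h$ is within total variation distance $0.05$ of $m$ uniform points with independent uniform labels.*

*Proof.* Use labels $\pm1$. The likelihood ratio of the two samples is $\mathbb E_h\prod_i(1+y_ih(x_i))$. Its second moment is
$$\mathbb E(1+\langle h,h'\rangle)^m\le\mathbb E\,e^{m\langle h,h'\rangle},$$
where $h'$ is an independent copy of $h$ and $\langle h,h'\rangle=\mathbb E_x[h(x)h'(x)]$. By Cauchy–Schwarz, it suffices to bound this by $1.01$. The functions $h$ and $h'$ will depend on uniform $t$-sets $B$ and $B'$. Put $\Delta=|B\cap B'|$.

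If $L_{N,t}\ge2^t$, let $h$ be the parity of $B$. Then $\langle h,h'\rangle\le w(\Delta)$ and $m\le2c_2L_{N,t}$, so Lemma 3.1 applies.

Otherwise, let $h$ be uniform among the $\pm1$-valued functions on $B$ that are *odd*, meaning that complementing the input negates the value. The real odd functions on $B$ form a space of dimension $M=2^{t-1}$, spanned by the parities of the odd-size subsets of $B$. In the orthonormal basis indexed by pairs of complementary inputs, the coordinates of $h$ are independent signs divided by $\sqrt M$.

Fix $B$ and $B'$. Replace the signs of $h$, and then those of $h'$, by standard Gaussians. Since $\cosh y\le e^{y^2/2}$, neither step decreases $\mathbb E\,e^{m\langle h,h'\rangle}$. By rotation invariance, $\langle h,h'\rangle$ is now distributed as $M^{-1}\sum_{i=1}^J\gamma_i\gamma'_i$. Here the $\gamma_i,\gamma_i'$ are independent standard Gaussians, and $J$ is the number of odd-size subsets of $B\cap B'$.

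We have $J\le Mw(\Delta)$. For small $c_2$ we also have $m\le M/2$ and $m^2/M\le c_1L_{N,t}$. Hence the expectation is at most
$$(1-m^2/M^2)^{-J/2}\le e^{Jm^2/M^2}\le\exp(c_1L_{N,t}w(\Delta)).$$
Lemma 3.1 finishes the proof. ∎

We also need a family of sparse functions. For $0\le a<t\le n$, define
$$f_{a,t}(x)=x_1\cdots x_a\cdot(x_{a+1}\oplus\dots\oplus x_t).$$
The 1-inputs of $f_{a,t}$ have measure $2^{-a-1}$, and flipping any variable in $[t]$ turns a 1-input into a 0-input. Therefore
$$d(T)=2^{-a-1}\quad\text{for every }T\not\supseteq[t].\tag{7}$$

**Proposition 3.3.** *Let $n$ be sufficiently large, $k<n/2$, and $2^{-n}\le\varepsilon\le1/8$. Suppose that an algorithm's acceptance probability on every $k$-junta exceeds its acceptance probability on every $\varepsilon$-far function by at least $1/2$. Then it uses $\Omega(F+1/\varepsilon)$ examples.*

*Proof.* Choose $a$ with $\varepsilon<2^{-a-1}\le2\varepsilon$. By (7), $f_{a,n}$ is $\varepsilon$-far. Distinguishing it from the zero function takes $\Omega(1/\varepsilon)$ examples.

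For the term $F$, set $t=\min\{k,s+3\}$ and $N=n-k+t$. Then $N\ge\max\{2t,\ n/2,\ k+2\}$. Consider
$$f(x)=x_1\cdots x_{k-t}\cdot h(x_{k-t+1},\dots,x_n).$$
If $h$ is the junta from Lemma 3.2, with values in $\{0,1\}$, then $f$ is a $k$-junta.

Suppose instead that $h$ is a uniformly random function. There are at most $2^N2^{2^N/4}$ $k$-juntas on $N$ variables. By Hoeffding's inequality, each is within distance $1/8$ of $h$ with probability at most $\exp(-\frac9{32}2^N)$. So with probability $1-o(1)$, the distance from $f$ to every $k$-junta exceeds $2^{t-k}/8\ge\varepsilon$.

Let $m_0=\lfloor c_2(\sqrt{2^tL_{N,t}}+L_{N,t})\rfloor$, and suppose the algorithm takes at most $2^{k-t}m_0/100$ examples. With probability at least $0.99$, at most $m_0$ of them lie in the subcube $x_1=\dots=x_{k-t}=1$. The other examples carry no information about $h$.

Since $m_0^2=o(2^N)$, a set of $m_0$ uniform points in the subcube has no repetition with probability $1-o(1)$. A random function gives distinct points independent uniform labels. By Lemma 3.2, the samples in our two cases are therefore within total variation distance $0.06+o(1)$, a contradiction.

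Finally, $L_{N,t}\ge\Lambda(s)/2$ and $s\le t\le s+3$, so $2^{k-t}m_0=\Omega(F)$. ∎

**Corollary 3.4.** *For sufficiently large $n$, $k<n/2$ and $\varepsilon\le1/64$, feature selection requires $\Omega(F)$ examples.*

*Proof.* Put $\varepsilon'=8\max\{\varepsilon,2^{-k-6}\}=\Theta(2^{s-k})$. Run the selector, and apply Lemma 2.2 with parameter $\varepsilon'$ to its output. The combined algorithm accepts $k$-juntas with probability at least $0.73$, and $\varepsilon'$-far functions with probability at most $0.02$. By Proposition 3.3, it uses $\Omega(F)$ examples.

Lemma 2.2 accounts for only $O(F/\sqrt{\Lambda(s)})$ of these, and $\Lambda(s)\ge\ln n$. So the selector itself uses $\Omega(F)$. ∎

This completes parts 1 and 2 of Theorem 1.2.

### 3.3 Lower Bound for the Obvious Algorithm

We first show that a few arbitrary points can be separated from many random points by some $k$-set.

**Lemma 3.5.** *Let $N\ge2k$, and let $Y\subseteq\{0,1\}^N$ have size $p\le2^{k/20}$. Draw $m$ independent uniform points, where $mp\le c_1KL_{N,k}/4$. With probability at least $0.99$, there is a $k$-set $T\subseteq[N]$ such that no drawn point agrees on $T$ with a point of $Y$.*

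*Proof.* Let $Y_T$ be the union of the $T$-cells that meet $Y$. Its measure $\mu_T$ satisfies $\mu_T\le p/K\le1/2$. Define
$$Z=\binom Nk^{-1}\sum_T\frac{\mathbf 1[\text{no drawn point lies in }Y_T]}{(1-\mu_T)^m}.$$
Then $\mathbb EZ=1$. Writing $\kappa(T,T')=\mu(Y_T\cap Y_{T'})-\mu_T\mu_{T'}$, we have
$$\mathbb EZ^2=\mathbb E_{T,T'}\left(1+\frac{\kappa(T,T')}{(1-\mu_T)(1-\mu_{T'})}\right)^m.$$

Let $\Delta=|T\cap T'|$. If $\Delta=0$, then $\kappa=0$ by independence. In every case $\kappa\le p/K$. Also, $Y_T\cap Y_{T'}$ is a union of at most $p^2$ subcubes of codimension $2k-\Delta$. So for $\Delta<0.9k$,
$$\kappa\le p^22^{\Delta-2k}\le(p/K)2^{-k/20}.$$
Thus $\kappa\le(p/K)w(\Delta)$ in all cases, with $t=k$. By Lemma 3.1,
$$\mathbb EZ^2\le\mathbb E\exp\big(4mp\,w(\Delta)/K\big)\le1.01.$$
Chebyshev's inequality gives $\Pr[Z=0]\le0.01$. ∎

*Proof of the lower bounds in Theorem 1.2, parts 3 and 4.* Section 3.2 supplies the terms $F$ and $1/\varepsilon$. For part 3, we again replace $\varepsilon$ by $\max\{\varepsilon,2^{-k-1}\}=\Theta(2^{s-k})$, so that $1/\varepsilon=O(F)$. It remains to prove the bound $\Omega(G)$ for both tasks and the bound $\Omega(H)$ for testing, where
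$$G=\sqrt{KL/\varepsilon},\qquad H=\min\{KL,\ L/(k\varepsilon)\}.$$

Choose $a$ with $\varepsilon<2^{-a-1}\le2\varepsilon$. For testing, take $f=f_{a,n}$. By (7) it is $\varepsilon$-far, so the tester fails whenever a set survives.

For selection, take $f=f_{a,k}$. By (7), the only correct output is $[k]$. If another set survives, then even a uniformly random survivor is wrong with probability at least $1/2$.

Draw $m$ examples. By Markov's inequality, the number $p$ of positive examples is at most $200\varepsilon m$ with probability $0.99$. Condition on the labels and the positive examples, assuming this bound.

The negative examples are independent and uniform on $f^{-1}(0)$, which has measure at least $1/2$. Generate them by rejection sampling from an independent sequence of uniform points. With probability $0.99$, they all occur among the first $200m$ points. So it suffices to separate the positive examples from $200m$ uniform points. Below, $c>0$ is a sufficiently small constant.

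**The term $G$.** Let $m\le cG$. We may assume that $G\ge F$. By (3), we may also assume that $k/s$ exceeds a large constant, since otherwise Section 3.2 already gives the bound. Then
$$p\le200c\,\varepsilon G\le\frac{KL}G\le\frac{KL}F\le\frac{2^sL}{\Lambda(s)}\le2^sk\le2^{k/20}.$$
Also $200mp\le200^2c^2KL$.

Apply Lemma 3.5 to the variables $2,\dots,n$, noting that $n-1\ge2k$ and $L_{n-1,k}\ge L/2$. With total probability at least $0.97$, some $k$-set that omits variable 1 survives. Both algorithms therefore fail with probability more than $1/4$.

**The term $H$.** If $n<16k$, then $H\le G\sqrt{L/k}=O(G)$, and we are done. So let $n\ge16k$ and $m\le cH$. Now
$$p\le200c\ln(en/k)\le\tfrac12\log_2(n/k).$$

In a positive example of $f_{a,n}$, the first $a$ variables equal 1, and the variables $a+1,\dots,n-1$ are independent and uniform. Given the labels, each variable in $[n-1]$ is therefore constant on the positive examples with probability at least $2^{-p}\ge\sqrt{k/n}$, independently. By the Chernoff bound, with probability $0.99$ there are $N\ge\sqrt{nk}/2\ge2k$ such variables.

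On these $N$ variables, all positive examples coincide. Also $L_{N,k}\ge L/3$ and $m\le cKL$. So Lemma 3.5 applies to these variables with $|Y|\le1$. With total probability at least $0.96$, some $k$-set survives, and the tester fails. ∎

## Appendix A: Learning Juntas under the Uniform Distribution

A *learner* receives examples of a $k$-junta and must output, with probability $3/4$, a function within distance $\varepsilon$ of it.

**Corollary A.1.** *Under the assumptions of Theorem 1.2, learning has sample complexity*
$$\Theta\big(F+2^k\min\{k,\log(1/\varepsilon)\}\big).$$

*Proof.* Let $\hat\varepsilon=\max\{\varepsilon,1/K\}$. For the upper bound, select $T$ with parameter $\varepsilon/100$. Then draw a sample of density $\ln(100/\hat\varepsilon)$, and label each $T$-cell according to its first example, or by 0 if it is empty.

If $\varepsilon\ge1/K$, the expected error is at most $I(T)+\varepsilon/100\le3\varepsilon/100$, and Markov's inequality applies. If $\varepsilon<1/K$, then $d(T)=0$, and with probability $0.99$ no cell is empty. In that case we learn $f$ exactly.

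For the lower bound, rounding the learner's output to the nearest $k$-junta gives a selector with parameter $2\varepsilon$. So Corollary 3.4 gives $\Omega(F)$.

For the other term we may assume $k\ge5$. Let $f$ be a uniformly random function of the first $k$ variables, and suppose $m\le K\log_4(1/(16\hat\varepsilon))$. The number $V$ of empty $[k]$-cells satisfies $\mathbb EV\ge K4^{-m/K}\ge16\hat\varepsilon K$ and $\operatorname{Var}V\le\mathbb EV$. So $V\ge8\hat\varepsilon K$ with probability at least $3/4$.

Given the sample, the learner's expected error on the empty cells is $V/(2K)$, and the error is symmetric about this value. The learner therefore fails with probability at least $3/8$. ∎
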